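\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\bar{\lambda}}

\begin{document}

\title{A Short Proof of a Corrected Tracking Theorem for Distributed Event-Triggered Learning with Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai et al.\ state a tracking error bound for a multi-agent system whose agents update Gaussian process (GP) models through a distributed event-trigger. Their gain condition contains an inverted ratio, which makes the printed theorem false, and their proof loses a factor $\sqrt N$, where $N$ is the number of agents. This paper corrects the ratio and replaces their case analysis by one inequality for positive parts. As in the original argument, the agents start on their references and remain in the model domain, and the GP error bounds are taken to hold along the run. For the trigger that the original argument analyzes, the stated bound follows for every admissible gain, without the factor $\sqrt N$. For the trigger as printed, the same proof gives the stated bound under an explicit gain margin, which all sufficiently large admissible gains satisfy. Whether that trigger attains the stated bound on the remaining bounded range of gains is left open.
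\end{abstract}

\section{Introduction}

Gaussian process (GP) regression suits the control of partly unknown systems because its predictions come with computable error bounds \cite{lederer2019}. Such a bound also tells the controller when a new sample is needed, which leads to event-triggered learning for a single system \cite{umlauft2020}. In a multi-agent system (MAS), neighbors can additionally combine their predictions \cite{lederer2023}. However, no agent sees the whole tracking error, so the decision to sample must be made locally.

Dai et al.\ \cite{dai} propose such a local rule for leader-follower formation control. Their main result, Theorem~2 of the extended version, asserts that it guarantees the same tracking error bound as a centralized rule. The proof sorts the agents into four classes, estimates each class, and concludes by a pigeonhole argument. A related result on consensus uses the same method with three classes \cite{dai2024}, while later work on computational delays treats a different controller \cite{dai2026}. We know of no other proof of the theorem.

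Two errors affect what can be proved. First, the gain condition in \cite{dai} contains an inverted ratio and therefore admits unstable closed loops. Second, the proof uses a value of the error bound that is $\sqrt N$ times the stated one. Since this value also sets the dead zone of the trigger, the argument concerns a wider dead zone and a larger bound than the statement does.

\subsection{Contribution and Structure}

We correct the ratio and treat both dead zones in one short proof. The local thresholds are simply added, using
\begin{align}\label{eq:super}
\sum\nolimits_i (v_i-a)_+\le\Big(\sum\nolimits_i v_i-a\Big)_+,\qquad v_i,a\ge0,
\end{align}
where $(v)_+=\max\{v,0\}$. This holds because the left-hand side is either zero or subtracts $a$ at least once. No classification of agents and no pigeonhole argument is needed.

Like the argument of \cite{dai}, all results require zero initial error, states within the model domain, and GP error bounds that hold along the run. For the wider dead zone, we obtain the stated bound for every admissible gain, which improves what that argument yields by the factor $\sqrt N$. For the printed dead zone, we obtain the stated bound under an additional gain margin. In this respect we fall short of the printed claim: a bounded range of gains remains undecided.

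The controller, trigger and Lyapunov function come from \cite{dai}, which builds on \cite{zhang2012}. Adding local trigger conditions to recover a global one is familiar from \cite{mazo2011}, and the sublevel set argument is standard \cite{khalil}. Our contribution is the use of \eqref{eq:super}, together with a Schur complement for the printed dead zone.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:learning} derives the Lyapunov estimate. The theorem is proved in Section~\ref{sec:trigger}. Section~\ref{sec:examples} examines its conditions through examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation and Graph Theory}

Norms are Euclidean or spectral, and $\lmin(\cdot)$, $\lmax(\cdot)$ are the extreme eigenvalues of a symmetric matrix. The agents form the set $\mathcal V=\{1,\dots,N\}$. The weight $a_{ij}\ge0$ is positive when agent $i$ hears agent $j\ne i$, and $\bm{\mathcal L}$ is the associated Laplacian. The diagonal matrix $\bm{\mathcal B}$ has $b_{ii}=1$ if agent $i$ hears the leader and $b_{ii}=0$ otherwise. We write $\bm H=\bm{\mathcal L}+\bm{\mathcal B}$ and $\mathcal M_i=\{i\}\cup\{j:a_{ij}a_{ji}>0\}$.

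\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{Multi-Agent System}

As in the analysis of \cite{dai}, agent $i$ has a scalar input $u_i$ and a state $\bm x_i=[x_{i,1},\dots,x_{i,n}]^T$, $n\ge2$, in a compact domain $\mathbb X\subset\mathbb R^n$. Its dynamics are
\begin{align}\label{eq:agent}
\dot x_{i,k}&=x_{i,k+1},\qquad k<n,\nonumber\\
\dot x_{i,n}&=h(\bm x_i)+g(\bm x_i)u_i+f(\bm x_i),
\end{align}
where $h$ and the nowhere vanishing $g$ are known and $f$ is unknown. The leader state $\bm x_l$ and the formation offsets $\bm s_i$ are chains of $n$ integrators with continuous inputs $x_{l,r}$ and $s_{i,r}$. The tracking error $\bm\vartheta$ collects all $\vartheta_{i,k}=x_{i,k}-s_{i,k}-x_{l,k}$.

\begin{assumption}\label{as:leader}
There is $F_l\ge0$ with $|x_{l,r}(t)|\le F_l$ for all $t$.
\end{assumption}

\begin{assumption}\label{as:graph}
A directed path leads from the leader to every agent.
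\end{assumption}

Under Assumption~\ref{as:graph}, $\bm H$ is a nonsingular M-matrix, so $\bm q=\bm H^{-1}\bm 1_N$ has positive entries \cite{zhang2012}.

\subsection{Distributed Control Law}

Define the synchronization errors and the filtered error by
\begin{align}\label{eq:errors}
\bm\varepsilon_k=\bm H[\vartheta_{1,k},\dots,\vartheta_{N,k}]^T,\qquad
\bm r=\sum\nolimits_{k=1}^n\lambda_k\bm\varepsilon_k .
\end{align}
Here $\lambda_n>0$, and $\bm\lambda=[\lambda_1,\dots,\lambda_{n-1}]^T$ is chosen such that the companion matrix $\bm\Lambda$, with ones on the superdiagonal and last row $-\bm\lambda^T/\lambda_n$, is Hurwitz. In particular, $\lambda_{n-1}>0$. Given a gain $c>0$ and a prediction $\hat f_i$ of $f$, agent $i$ applies
\begin{align}\label{eq:control}
u_i=\frac{-cr_i+s_{i,r}+b_{ii}x_{l,r}-h(\bm x_i)-\hat f_i(\bm x_i)}{g(\bm x_i)}.
\end{align}
Put $\bm\varepsilon=[\bm\varepsilon_1^T,\dots,\bm\varepsilon_{n-1}^T]^T$ and $\bm z=[\bm r^T,\bm\varepsilon^T]^T$. The $i$-th entries of $\bm r,\bm\varepsilon_1,\dots,\bm\varepsilon_{n-1}$ form the locally available vector $\bm z_i$, so that $\|\bm z\|^2=\sum_i\|\bm z_i\|^2$.

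Starting from $t_i^{(0)}=0$, agent $i$ stores a noisy sample of $f(\bm x_i)$ at the event times
\begin{align}\label{eq:events}
t_i^{(\varsigma)}=\inf\{t>t_i^{(\varsigma-1)}:\rho_i(t)>\bar\rho_i(t)\},
\end{align}
with $\rho_i$ and $\bar\rho_i$ given in Section~\ref{sec:trigger}. A \emph{run} is a locally absolutely continuous closed-loop solution on $[0,T)$, $T\le\infty$, with all states in $\mathbb X$ and finitely many events in each compact subinterval. The exclusion of Zeno behavior is a separate statement in \cite{dai} and is not treated here.

\section{Cooperative Learning and Control Performance}\label{sec:learning}

\subsection{Gaussian Process Regression}

The trigger is built on the following published estimate.

\begin{lemma}[{\cite[Thm.~3.1]{lederer2019}}]\label{lem:gp}
Let $f$ be drawn from a zero-mean GP with a Lipschitz kernel, and let $\mu,\sigma$ be the posterior mean and standard deviation for a data set with i.i.d.\ Gaussian noise. Suppose $f,\mu,\sigma$ have Lipschitz constants $L_f,L_\mu,L_\sigma$, and $\mathbb X$ has $\tau$-covering number at most $M$. For $\delta\in(0,1)$, set $\beta_\delta=2\log(M/\delta)$ and $\gamma_\delta=(\sqrt{\beta_\delta}L_\sigma+L_f+L_\mu)\tau$. Then, with probability at least $1-\delta$,
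\begin{align}\label{eq:gp}
|f(\bm x)-\mu(\bm x)|\le\sqrt{\beta_\delta}\,\sigma(\bm x)+\gamma_\delta
\end{align}
for all $\bm x\in\mathbb X$.
\end{lemma}

Lemma~\ref{lem:gp} concerns one data set. In \cite{dai}, it is applied with the same $\delta$ to the whole succession of models that an agent holds. This use does not follow from the lemma, so we record it explicitly.

\begin{assumption}\label{as:gp}
For each $i\in\mathcal V$ and $j\in\mathcal M_i$, with probability at least $1-\delta$, the current model $\mu_j,\sigma_j$ of agent $j$ satisfies \eqref{eq:gp} at $\bm x_i(t)$ throughout the run.
\end{assumption}

No other property of the regression is used below.

\subsection{Cooperative Online Learning}

Agent $i$ combines the available models through weights $\omega_{ij}\ge0$ that sum to one and may depend on state and data:
\begin{align}\label{eq:aggregation}
\hat f_i=\sum_{j\in\mathcal M_i}\omega_{ij}\mu_j,\qquad
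\hat\eta_{\delta,i}=\sqrt{\beta_\delta}\sum_{j\in\mathcal M_i}\omega_{ij}\sigma_j+\gamma_\delta .
\end{align}
The disturbance that \eqref{eq:control} leaves uncompensated is
\begin{align*}
\psi_i=f(\bm x_i)-\hat f_i(\bm x_i)-(1-b_{ii})x_{l,r}.
\end{align*}
Let $\iota_i=(1-b_{ii})F_l$. Assumptions~\ref{as:leader} and~\ref{as:gp}, a union bound over at most $N^2$ pairs, and the triangle inequality give
\begin{align}\label{eq:psi}
|\psi_i|\le\hat\eta_{\delta,i}(\bm x_i)+\iota_i\qquad\text{for all $i$ and $t$}
\end{align}
with probability at least $1-N^2\delta$.

\subsection{Control Performance Analysis}

We first recall the constants in the bound. Fix $\bm Q_{\varepsilon,s}\succ0$, and let $\bm P_{\varepsilon,s}\succ0$ solve $\bm\Lambda^T\bm P_{\varepsilon,s}+\bm P_{\varepsilon,s}\bm\Lambda=-\bm Q_{\varepsilon,s}$. With $\bm t=[0,\dots,0,\lambda_n^{-1}]^T\in\mathbb R^{n-1}$, define
\begin{align*}
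\bm P_r&=\operatorname{diag}(\bm q)^{-1},\qquad \bm Q_r=\bm P_r\bm H+\bm H^T\bm P_r,\\
\bm P_z&=\operatorname{blkdiag}(\bm P_r,\bm P_{\varepsilon,s}\otimes\bm I_N),\quad
\bm Q_\varepsilon=\bm Q_{\varepsilon,s}\otimes\bm I_N,\\
\bm\Psi&=\bm P_r(\bm\lambda^T\bm\Lambda\otimes\bm I_N)+\bm t^T\bm P_{\varepsilon,s}\otimes\bm I_N .
\end{align*}
We call the gain $c$ \emph{admissible} if
\begin{align}\label{eq:Qz}
\bm Q_z=\begin{bmatrix}
c\lambda_n\bm Q_r-2\frac{\lambda_{n-1}}{\lambda_n}\bm P_r&-\bm\Psi\\
-\bm\Psi^T&\bm Q_\varepsilon
\end{bmatrix}\succ0,
\end{align}
and in that case we set
\begin{align*}
\xi&=2\lambda_n\|\bm P_r\bm H\|/\lmin(\bm Q_z),\\
\chi&=\|\bm H^{-1}\|\sqrt{(1+\|[\bm t,\bm\Lambda]\|^2)\,\lmax(\bm P_z)/\lmin(\bm P_z)}.
\end{align*}
These are the definitions of \cite{dai}, except that \eqref{eq:Qz} is printed there with $\lambda_n/\lambda_{n-1}$. Section~\ref{sec:ratio} shows that a correction is necessary.

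One more number is needed for the printed dead zone. Let
\begin{align}\label{eq:schur}
\bm S=c\lambda_n\bm Q_r-2\tfrac{\lambda_{n-1}}{\lambda_n}\bm P_r-\bm\Psi\bm Q_\varepsilon^{-1}\bm\Psi^T
\end{align}
be the Schur complement of $\bm Q_\varepsilon$ in $\bm Q_z$, and call $\nu=\lmin(\bm S)/\lmin(\bm Q_z)$ the \emph{gain margin}. Since
\begin{align}\label{eq:min}
\bm r^T\bm S\bm r=\min_{\bm\varepsilon}\bm z^T\bm Q_z\bm z\ge\lmin(\bm Q_z)\|\bm r\|^2,
\end{align}
every admissible gain has $\nu\ge1$.

\begin{lemma}\label{lem:lyap}
Let Assumption~\ref{as:graph} hold, let $c$ be admissible, and let $\bar z>0$. Consider a run with $\bm\vartheta(0)=\bm0$ on which, for almost all $t$,
\begin{align}\label{eq:condition}
\|\bm z\|\ge\bar z\quad\Longrightarrow\quad\xi^2\|\bm\psi\|^2\le\nu\|\bm z\|^2 .
\end{align}
Then $\|\bm\vartheta\|\le\chi\bar z$ throughout the run.
\end{lemma}

\begin{IEEEproof}
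By \eqref{eq:agent}--\eqref{eq:control}, $\dot{\bm\varepsilon}_k=\bm\varepsilon_{k+1}$ for $k<n$ and $\dot{\bm\varepsilon}_n=\bm H(\bm\psi-c\bm r)$. Hence
\begin{align*}
\dot{\bm\varepsilon}&=([\bm t,\bm\Lambda]\otimes\bm I_N)\bm z,\\
\dot{\bm r}&=(\bm\lambda^T\otimes\bm I_N)\dot{\bm\varepsilon}+\lambda_n\bm H(\bm\psi-c\bm r).
\end{align*}
As $\bm\lambda^T\bm t=\lambda_{n-1}/\lambda_n$, the function $V=\bm z^T\bm P_z\bm z$ satisfies
\begin{align}\label{eq:Vdot}
\dot V=-\bm z^T\bm Q_z\bm z+2\lambda_n\bm r^T\bm P_r\bm H\bm\psi .
\end{align}
The form $\bm z^T\bm Q_z\bm z$ is at least $\lmin(\bm Q_z)\|\bm z\|^2$, and by \eqref{eq:min} it is at least $\lmin(\bm S)\|\bm r\|^2$. Taking the geometric mean gives
\begin{align*}
\dot V\le\lmin(\bm Q_z)\|\bm r\|\big(\xi\|\bm\psi\|-\sqrt\nu\,\|\bm z\|\big).
\end{align*}
If $V>\lmax(\bm P_z)\bar z^2$, then $\|\bm z\|>\bar z$, so \eqref{eq:condition} yields $\dot V\le0$ at almost all such times. Since $V(0)=0$, this level is never exceeded, and $\|\bm z\|^2\le\bar z^2\lmax(\bm P_z)/\lmin(\bm P_z)$. Finally, $\dot{\bm\varepsilon}$ stacks $\bm\varepsilon_2,\dots,\bm\varepsilon_n$, so \eqref{eq:errors} gives
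\begin{align*}
\|\bm\vartheta\|^2&\le\|\bm H^{-1}\|^2(\|\bm\varepsilon_1\|^2+\|\dot{\bm\varepsilon}\|^2)\\
&\le\|\bm H^{-1}\|^2(1+\|[\bm t,\bm\Lambda]\|^2)\|\bm z\|^2\le\chi^2\bar z^2,
\end{align*}
as claimed.
\end{IEEEproof}

Lemma~\ref{lem:lyap} reduces the analysis of a sampling rule to checking \eqref{eq:condition}.

\section{Event-triggered Online Learning}\label{sec:trigger}

Following \cite{dai}, let the constant $\underline{\hat\eta}_{\delta,i}$ be the worst-case value of $\hat\eta_{\delta,i}(\bm x_i)$ just after agent $i$ has sampled. Choose $\epsilon_i>0$ and put
\begin{align*}
d_i=\iota_i+\underline{\hat\eta}_{\delta,i}+\epsilon_i,\qquad
\bar z=\xi\|\bm d\|,\qquad\bar\vartheta_d=\chi\bar z .
\end{align*}
The proofs use only that the $d_i$ are positive constants.

\subsection{Centralized Event-trigger}

Between its events, the centralized rule of \cite{dai} maintains $\xi\|\bm\iota+\hat{\bm\eta}_\delta\|\le\max\{\|\bm z\|,\bar z\}$. Together with \eqref{eq:psi}, this implies \eqref{eq:condition}, so Lemma~\ref{lem:lyap} gives the bound $\bar\vartheta_d$. We now obtain \eqref{eq:condition} from local tests.

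\subsection{Distributed Event-trigger}

For a dead zone parameter $\alpha\in[0,1]$, use in \eqref{eq:events}
\begin{align}\label{eq:trigger}
\rho_i&=(\hat\eta_{\delta,i}(\bm x_i)+\iota_i)^2,\nonumber\\
\bar\rho_i&=\xi^{-2}\big(\|\bm z_i\|^2-\alpha\bar z^2\big)_++d_i^2 .
\end{align}
The trigger printed in \cite{dai} has $\alpha=1/N$. The one analyzed there has $\alpha=1$, as Remark~\ref{rem:source} explains.

\begin{theorem}\label{thm:main}
Consider the MAS \eqref{eq:agent} with controller \eqref{eq:control}, prediction \eqref{eq:aggregation} and trigger \eqref{eq:trigger}. Let Assumptions~\ref{as:leader}--\ref{as:gp} hold with $\delta\in(0,N^{-2})$, and let $\bm\vartheta(0)=\bm0$. Suppose $c$ is admissible and
\begin{align}\label{eq:margin}
\nu\ge2-\alpha,
\end{align}
which is automatic for $\alpha=1$. Then, with probability at least $1-N^2\delta$,
\begin{align*}
\|\bm\vartheta(t)\|\le\bar\vartheta_d=\xi\chi\|\bm\iota+\underline{\hat{\bm\eta}}_\delta+\bm\epsilon\|
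\end{align*}
throughout the run.
\end{theorem}

\begin{IEEEproof}
Work on the event \eqref{eq:psi}. Outside the countably many event times, \eqref{eq:events} gives $\psi_i^2\le\rho_i\le\bar\rho_i$ for all $i$. Summing and applying \eqref{eq:super}, we find for $\|\bm z\|\ge\bar z$ that
\begin{align}\label{eq:sum}
\xi^2\|\bm\psi\|^2&\le\sum\nolimits_i\big(\|\bm z_i\|^2-\alpha\bar z^2\big)_++\bar z^2\nonumber\\
&\le\|\bm z\|^2+(1-\alpha)\bar z^2 .
\end{align}
The right-hand side is at most $(2-\alpha)\|\bm z\|^2\le\nu\|\bm z\|^2$, so Lemma~\ref{lem:lyap} applies.
\end{IEEEproof}

For $\alpha=1$, the local tests thus add up to the centralized condition, and the Schur complement can be omitted by reading $1$ for $\nu$ in Lemma~\ref{lem:lyap}.

\begin{remark}\label{rem:source}
The proof of \cite[Thm.~2]{dai} substitutes $\|\bm d\|^2=(\xi\chi)^{-2}\bar\vartheta_d^2/N$, whereas the stated $\bar\vartheta_d$ gives this identity without the division by $N$. That proof ends with the factor $|\bar{\mathbb S}|-1\ge0$, where $\bar{\mathbb S}$ is the set of agents outside the dead zone. With the stated $\bar\vartheta_d$, the factor becomes $|\bar{\mathbb S}|-N\le0$, and no decrease of $V$ follows. The substitution is valid once $\bar\vartheta_d$ is replaced by $\sqrt N\bar\vartheta_d$ in both the trigger and the conclusion. This is the case $\alpha=1$ with the bound $\sqrt N\bar\vartheta_d$, which Theorem~\ref{thm:main} improves to $\bar\vartheta_d$.
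\end{remark}

For the printed trigger, \eqref{eq:margin} excludes only a bounded range of admissible gains.

\begin{corollary}\label{cor:gain}
If $c_0$ is admissible, then every
\begin{align*}
c\ge c_0+\frac{2\lmin(\bm Q_\varepsilon)}{\lambda_n\lmin(\bm Q_r)}
\end{align*}
is admissible and satisfies \eqref{eq:margin} for all $\alpha\in[0,1]$.
\end{corollary}

\begin{IEEEproof}
At $c_0$ we have $\bm S\succ0$, so \eqref{eq:schur} implies $\bm Q_r\succ0$. Raising the gain to $c$ adds $(c-c_0)\lambda_n\bm Q_r$ to $\bm S$. Hence $c$ is admissible, and $\lmin(\bm S)\ge2\lmin(\bm Q_\varepsilon)\ge2\lmin(\bm Q_z)$.
\end{IEEEproof}

\begin{remark}
If $1<\nu<2-\alpha$, then \eqref{eq:sum} gives \eqref{eq:condition} with $\bar z$ enlarged by the factor $\sqrt{(1-\alpha)/(\nu-1)}$. Under the other hypotheses of Theorem~\ref{thm:main}, its bound therefore holds with this factor. For $\nu=1$ and $\alpha<1$, we prove no bound.
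\end{remark}

\section{Examples}\label{sec:examples}

The following examples concern the conditions of Theorem~\ref{thm:main} and are not used in its proof.

\subsection{A Design That Meets the Gain Margin}

Take the graph and gains of the six-agent example in \cite{dai}, with unit weights. Agents $1$ and $4$ hear the leader, and agents $2,3,5,6$ hear $\{1,3\}$, $\{2,4\}$, $\{4,6\}$, $\{1,5\}$, respectively. Moreover, $n=2$, $\lambda_1=\lambda_2=1$, $c=10$ and $\bm Q_{\varepsilon,s}=1$. Then $\bm q=[1,2,2,1,2,2]^T$ and $\bm\Psi=\frac12\bm I_6-\bm P_r$, and Gershgorin's theorem gives $\lmin(\bm Q_r)\ge\frac12$. Thus $\lmin(\bm S)\ge5-2-\frac14$, while $\lmin(\bm Q_z)\le1$. Hence $\nu\ge11/4$, and \eqref{eq:margin} holds for the printed trigger.

\subsection{The Lyapunov Function Without the Gain Margin}

Let $N=n=2$, $\bm H=\bm I_2$, $\lambda_1=\lambda_2=1$, $c=2$ and $\bm Q_{\varepsilon,s}=2$. Then $\bm P_z=\bm I_4$, $\bm Q_z=2\bm I_4$ and $\xi=\nu=1$. Take $\bm d=[2,1]^T$ and $\alpha=1/2$. At $\bm r=[R,0]^T$, $\bm\varepsilon=\bm0$ with $R>\bar z=\sqrt5$, the threshold permits $\psi_1=\sqrt{R^2+3/2}$. By \eqref{eq:Vdot}, $\dot V=2R(\psi_1-R)>0$. The printed thresholds therefore allow $V$ to increase at arbitrarily large errors. This obstructs the decrease of $V$ asserted in \cite{dai}, but it does not disprove the tracking bound.

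\subsection{Necessity of Correcting the Ratio}\label{sec:ratio}

Let $N=1$, $b_{11}=1$, $n=3$, $(\lambda_1,\lambda_2,\lambda_3)=(4,3,1)$, $c=1$ and $\bm Q_{\varepsilon,s}=\operatorname{diag}(96,6)$. Then
\begin{align*}
\bm P_{\varepsilon,s}=\begin{bmatrix}56&12\\12&5\end{bmatrix},\qquad\bm\Psi=\bm0,
\end{align*}
and the matrix printed in \cite{dai} is $\operatorname{diag}(4/3,96,6)\succ0$.

Take zero references, $\mathbb X=[-R,R]^3$, no initial data, and the constant kernel $1$, which is stationary, Lipschitz and nonincreasing. Then $f$ is a standard normal constant and $\gamma_\delta=0$. With $\epsilon_1=\sqrt{\beta_\delta}$ no event occurs, so $y=\vartheta_{1,1}$ solves
\begin{align*}
y^{(3)}+\ddot y+3\dot y+4y=f
\end{align*}
from rest. By the Routh criterion, $s^3+s^2+3s+4$ has roots in the open right half-plane. The solution is thus unbounded whenever $f\ne0$. On the other hand, for fixed $\tau$ and $\delta$ and the grid bound $M=O(R^3)$ used in \cite{dai},
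\begin{align*}
\bar\vartheta_d\le2\xi\chi\sqrt{\beta_\delta}=O(\sqrt{\log R}).
\end{align*}
For large $R$, the error almost surely exceeds $\bar\vartheta_d$ before the state leaves $\mathbb X$. The theorem as printed is therefore false.

The inverted ratio is harmless when $\lambda_{n-1}\le\lambda_n$. The printed matrix is then at most $\bm Q_z$, so \eqref{eq:Vdot} holds for it as an upper bound. Theorem~\ref{thm:main} then remains valid with admissibility, $\xi$ and $\nu$ defined from the printed matrix.

\section{Conclusions}\label{sec:conclusion}

With the gain matrix corrected, zero initial error, and GP error bounds valid along the run, the distributed tracking guarantee follows from one Lyapunov estimate and one summation of the local thresholds. The dead zone analyzed in \cite{dai} attains the centralized bound for every admissible gain, and the printed dead zone attains it whenever $\nu\ge2-1/N$. Whether the printed dead zone also attains it for $1\le\nu<2-1/N$ remains open.

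\end{document}
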